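# Isometric Functional Summaries of Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence diagrams are compared in the bottleneck distance, but statistical inference is usually carried out on functional summaries, because functions can be averaged. The standard summaries distort the bottleneck distance without bound, and so does every map into a Hilbert space. We show that this loss is not needed for inference. We introduce the *offset landscape*, a relative of the generalized persistence landscape whose supremum distance equals the bottleneck distance. Its population mean determines the distribution of the diagram. Its sample mean converges at rate $n^{-1/2}$, satisfies a central limit theorem, and can be bootstrapped whenever the largest death time has a finite second moment. The number of features may be unbounded or infinite. We then prove two complementary impossibility results. No bi-Lipschitz summary is uniformly Donsker. For two-parameter persistence, no stable summary that keeps distant modules apart satisfies even a distribution-free law of large numbers.

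## 1 Introduction

Persistent homology records the scales at which the components, loops and voids of a dataset appear and disappear. The record is a persistence diagram, and its basic stability theorem is stated in the bottleneck distance. Since diagrams cannot be added, a sample of diagrams is usually converted into a sample of functions. Berry, Chen, Cisewski-Kehe and Fasy (2018) gave a common framework for such *functional summaries*, generalized the landscapes of Bubenik (2015) by allowing other kernels, and derived Gaussian limits and confidence bands from an entropy condition.

Their framework raises a basic question: how much of the geometry of diagrams can a summary retain while still supporting inference? Two examples show the tension.

**Example: A Feature That Landscapes Miss.** Place $m$ evenly spaced features on a small circle around an off-diagonal point $p$. Form one diagram by adding $p$, and another by doubling a feature on the circle. Their bottleneck distance is bounded below, independently of $m$. At each argument, a landscape sorts the values that a kernel assigns to the features. These values are nondecreasing in the lifetime at a fixed midlife, so the value at $p$ is also attained on the circle. Every layer of the two landscapes therefore agrees to within $O(1/m)$. The same holds for generalized landscapes with a Lipschitz kernel and a fixed bandwidth.

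**Example: Too Many Kernels.** Using every 1-Lipschitz function that vanishes on the diagonal as a kernel recovers the bottleneck distance, but destroys the central limit theorem. If each diagram has a single feature, uniform on a square, the error of the sample mean already has order $\sqrt{\log n/n}$ (Ajtai et al., 1984).

**Main Contributions.** We construct a summary that avoids both failures. It is an isometry on the whole space of diagrams (Theorem 1), and it satisfies a central limit theorem under a second-moment condition alone (Theorem 2). Its mean identifies the population, so the permutation test based on it is consistent against every alternative satisfying that condition.

We also show that this result is borderline. No bi-Lipschitz summary satisfies the entropy condition of Berry et al., and we determine exactly how much distortion a uniform central limit theorem requires (Theorem 3). With two filtration parameters, no comparable summary exists (Theorem 4).

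## 2 Functional Summaries and the Bottleneck Distance

### 2.1 Persistence Diagrams

Give the plane the maximum norm, and let $H=\{(b,d):0\le b<d\}$. The *height* $(d-b)/2$ of a point of $H$ is its distance to the diagonal.

A *diagram* is a multiset $D=\{p_j\}$ of points $p_j=(b_j,d_j)\in H$ such that
$$R(D)=\sup_j d_j<\infty$$
and, for each $w>0$, only finitely many points have height above $w$. We set $R(\emptyset)=0$. Upper level set diagrams of nonnegative functions are included by exchanging the coordinates.

The *bottleneck distance* $d_B(D,D')$ is the infimum of the $\delta$ for which some partial matching pairs points within distance $\delta$ and leaves unmatched only points of height at most $\delta$. The space $(\mathcal D,d_B)$ of diagrams is a separable metric space.

### 2.2 Modeling a Sample of Diagrams

A *functional summary* is a map $\mathbb F:\mathcal D\to\ell^\infty(\mathbb T)$, where $\mathbb T$ is an index set and $\|\cdot\|$ is the supremum norm. It is *stable* if $\|\mathbb F(D)-\mathbb F(D')\|\le d_B(D,D')$.

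For independent diagrams $D_1,\dots,D_n$ with Borel law $P$, write
$$\hat F=\frac1n\sum_{i=1}^n\mathbb F(D_i),\qquad \bar F=\mathbb E\,\mathbb F(D_1),\qquad \mathbb G_n=\sqrt n(\hat F-\bar F).$$
The summary is *$P$-Donsker* if $\mathbb G_n$ converges in distribution in $\ell^\infty(\mathbb T)$ to a tight Gaussian process $\mathbb B_P$.

Let $\mathcal W=\{\mathbb F(\cdot\,;t):t\in\mathbb T\}$, and let $N$ denote a covering number. For bounded summaries, Berry et al. obtain the Donsker property from
$$\int_0^1\sqrt{\log\sup_Q N(\mathcal W,L_2(Q),\eta)}\,d\eta<\infty, \tag{1}$$
where $Q$ ranges over finitely supported probability measures.

Throughout, $C$ is an absolute constant that may change between occurrences, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.

### 2.3 Review: Inference and Distortion

**Summaries with a limit theory.** Landscapes and silhouettes satisfy central limit theorems (Bubenik, 2015; Chazal et al., 2014). The supremum distance between landscapes is not coarsely equivalent to $d_B$ (Ayhan and Needham, 2025). Kwitt et al. (2015) give a kernel whose mean embedding identifies laws on diagrams of bounded size. Bagchi et al. (2026) develop inference for Hilbert-valued landmark embeddings, and note that their tests need not detect every difference in law.

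**Summaries with controlled distortion.** Diagrams with a bounded number of points embed bi-Lipschitzly in Hilbert space (Bate and Garcia Pulido, 2024); see also the explicit maps of Mitra and Virk (2024). Without such a bound, the space contains a copy of every finite metric space and has no coarse Hilbert embedding (Bubenik and Wagner, 2020; Mitra and Virk, 2021).

**Banach space methods.** Kuratowski's construction embeds any metric space isometrically in a Banach space, but gives no central limit theorem by itself. Kališnik et al. (2019) study limit theorems for barcodes in Banach spaces, using the theory of type 2 for Gaussian limits. That route is closed for a bi-Lipschitz summary of all diagrams, since Hamming cubes do not embed with bounded distortion in a space of type 2 (Bourgain et al., 1986).

## 3 Offset Landscape Functions

Call $K:\mathbb R^2\to[0,\infty)$ a *kernel* if it is 1-Lipschitz and vanishes on the diagonal. Its $k$th *layer* is
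$$\lambda_k(D;K)=\operatorname*{kmax}_j K(p_j),$$
the $k$th largest value, taken to be zero if fewer than $k$ values are positive. This is the generalized landscape construction with an arbitrary bivariate kernel, as also used by Carrière et al. (2020).

Let $\mathbb T$ consist of the pairs $(A,r)$, where $A$ is a nonempty finite multiset in $H$ and $r>0$ is at most the smallest height in $A$. Define the offset of $A$, its signed distance function, and a kernel by
$$M=\{p:\operatorname{dist}(p,A)\le r/2\},\qquad u_M(p)=\operatorname{dist}(p,M^c)-\operatorname{dist}(p,M),$$
$$K_{A,r}=\min\{r,\ (r/2+u_M)_+\}.$$
The function $K_{A,r}$ is 1-Lipschitz, equals $r$ on $A$, and vanishes at distance $r$ or more from $A$. In particular it vanishes on the diagonal. For a single point, $K_{a,r}(p)=(r-\|p-a\|)_+$.

For each $(A,r)$, fix a maximal subset $A_0$ of $A$ whose points are more than $r$ apart. We call these points *anchors*. Let $m(a)$ be the multiplicity of $a$ in $A$, and let $|A|$ be the total multiplicity. The **offset landscape** is
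$$\mathbb F(D;A,r)=\min\Big\{\lambda_{|A|}(D;K_{A,r}),\ \min_{a\in A_0}\lambda_{m(a)}(D;K_{a,r})\Big\}. \tag{2}$$

**Theorem 1 (Isometry).** *For all $D,D'\in\mathcal D$, the offset landscape satisfies*
$$\|\mathbb F(D)-\mathbb F(D')\|=d_B(D,D').$$
*For distinct finite diagrams, the supremum is attained with $r=d_B(D,D')$ and $A$ contained in $D$ or in $D'$.*

All proofs are in the Appendix. Theorem 1 uses the familiar description of bottleneck matchings by Hall's theorem (see, e.g., Bjerkevik, 2021).

The two special features of (2) serve the statistics. The boundary of an offset consists locally of at most four staircases, however complicated $A$ is, and this limits the complexity of the kernels at resolutions finer than $r$. The anchors make a coordinate vanish unless the diagram has features near every part of $A$.

## 4 Methodology

In this section, $\mathbb F$ is the offset landscape.

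### 4.1 Population Quantities

Since $\|\mathbb F(D)\|\le R(D)/2$, the mean exists whenever $\mathbb E R(D)<\infty$. Averaging loses no information about the population.

**Proposition 1 (Identification).** *Two laws on $\mathcal D$ with the same mean offset landscape are equal.*

Our main result is the following.

**Theorem 2 (Central Limit Theorem).** *For any fixed $D_1,\dots,D_n\in\mathcal D$,*
$$\mathbb E\Big\|\sum_{i=1}^n\varepsilon_i\mathbb F(D_i)\Big\|^2\le C\sum_{i=1}^nR(D_i)^2. \tag{3}$$
*If $P$ is any law on $\mathcal D$ with $\mathbb E R(D)^2<\infty$, then $\mathbb F$ is $P$-Donsker, and for every $n$,*
$$\mathbb E\|\hat F-\bar F\|^2\le \frac{C\,\mathbb E R(D)^2}{n}. \tag{4}$$

There is no assumption on the number of features or on total persistence.

*Remark (Univariate summaries).* The closed linear span of $\mathbb F(\mathcal D)$ is separable. By the Banach–Mazur theorem, it is linearly isometric to a subspace of $C[0,1]$. There is therefore a summary by continuous functions of one variable that is isometric and satisfies all the results of this section.

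### 4.2 Confidence Bands

Let $\hat F^*$ be the mean of a bootstrap resample. Let $\hat t_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|\hat F^*-\hat F\|$.

**Corollary 1.** *If $\mathbb E R(D)^2<\infty$ and $P$ is not a point mass, then*
$$\Pr\big(\|\hat F-\bar F\|\le\hat t_{1-\alpha}\big)\to1-\alpha.$$
*If $R(D)\le U$ almost surely, the band $\hat F\pm U\big(C+\sqrt{\log(1/\alpha)}\big)/\sqrt n$ contains $\bar F$ with probability at least $1-\alpha$, for every $n$.*

The bands hold simultaneously over $\mathbb T$, so they remain valid at indices chosen after seeing the data.

### 4.3 Two-Sample Test

For independent samples of sizes $n$ and $m$ from $P_1$ and $P_2$, consider the permutation test of Berry et al. with statistic $\|\hat F_1-\hat F_2\|$.

**Corollary 2.** *If $P_1\ne P_2$ and $\mathbb E R(D)^2<\infty$ under both laws, the permutation $p$-value tends to zero in probability as $n,m\to\infty$.*

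## 5 Limits of Functional Summaries

We now allow $\mathbb F$ to be any stable summary, with any index set.

### 5.1 Uniformity in the Population

Let $\mathcal D_1$ be the space of finite diagrams with $R(D)\le1$. Let $\rho_P(t,t')$ be the standard deviation of $\mathbb F(D;t)-\mathbb F(D;t')$ under $P$.

A summary on $\mathcal D_1$ is *uniformly Donsker* (Giné and Zinn, 1991) if $\mathbb G_n\to\mathbb B_P$ in the bounded Lipschitz metric uniformly in $P$, and
$$\sup_P\mathbb E\|\mathbb B_P\|<\infty,\qquad \lim_{\delta\to0}\sup_P\mathbb E\sup_{\rho_P(t,t')\le\delta}|\mathbb B_P(t)-\mathbb B_P(t')|=0. \tag{5}$$
Let $\omega$ be nondecreasing, with $0\le\omega(r)\le r$. We say that $\mathbb F$ has *lower modulus* $\omega$ if $\|\mathbb F(D)-\mathbb F(D')\|\ge\omega(d_B(D,D'))$ for all $D,D'$.

**Theorem 3.** *A stable, uniformly Donsker summary on $\mathcal D_1$ with lower modulus $\omega$ exists if and only if $\omega(r)/r\to0$ as $r\to0$. If this condition fails, every stable summary with lower modulus $\omega$ satisfies*
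$$\limsup_{\eta\to0}\ \eta^2\log\sup_QN(\mathcal W,L_2(Q),\eta)>0, \tag{6}$$
*and hence violates (1).*

Thus condition (1) cannot yield a central limit theorem for any bi-Lipschitz summary.

### 5.2 Two Parameters and Unbounded Birth Times

A two-parameter persistence module $M$ assigns a vector space $M_p$ to each $p\in\mathbb R^2$, with compatible linear maps for $p\le p'$. Write $\mathbf 1=(1,1)$. An *$\eta$-interleaving* of $M$ and $M'$ consists of natural maps $M_p\to M'_{p+\eta\mathbf 1}$ and $M'_p\to M_{p+\eta\mathbf 1}$ whose composites are the structure maps. The interleaving distance $d_I$ is the infimum of such $\eta$ (Lesnick, 2015).

**Theorem 4.** *Let $(\mathcal X,\mathsf d)$ be either*

*(a) the finitely presented two-parameter modules, over any fixed field, that vanish outside $[0,1]^2$, with $\mathsf d=d_I$; or*

*(b) the finite diagrams with all lifetimes at most $4$, with $\mathsf d=d_B$.*

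*Let $\mathbb F$ be a stable summary on $\mathcal X$ such that*
$$\inf\{\|\mathbb F(X)-\mathbb F(X')\|:\mathsf d(X,X')\ge1/60\}>0.$$
*Then $\inf_n\sup_P\mathbb E\|\hat F-\bar F\|>0$, where $P$ ranges over finitely supported laws. Moreover, for some countably supported law, $\|\mathbb G_n\|\to\infty$ in probability.*

Part (a) shows that Theorems 1 and 2 have no joint analogue for two parameters. Part (b) shows that the moment condition in Theorem 2 cannot be replaced by a condition on lifetimes alone.

## 6 Discussion

A functional summary can preserve the bottleneck distance exactly and still support means, Gaussian limits, bootstrap bands and consistent tests. The reason is specific to the plane. In a unit window, the coordinates at scale $r$ have size $r$ and entropy of order $r^{-2}$, so each scale contributes a fluctuation of order $n^{-1/2}$. The offset construction makes these contributions combine by a maximum rather than a sum.

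For finite diagrams, each coordinate in (2) is an elementary geometric computation, and bipartite matching finds a coordinate attaining a given pairwise distance. We do not give an efficient algorithm for the supremum distance between two *means*, which the bootstrap and the permutation test require. We also leave open the corresponding questions for Wasserstein distances.

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

Ayhan, C. and Needham, T. (2025). Equivalence of landscape and erosion distances for persistence diagrams. arXiv:2506.21488.

Bagchi, P., Majhi, S., Mitra, A. and Virk, Ž. (2026). Statistical inference for persistence diagrams via landmark embeddings: minimax theory and finite approximation. arXiv:2609.07691.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.

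Bate, D. and Garcia Pulido, A. L. (2024). Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric. *Math. Ann.*

Berry, E., Chen, Y.-C., Cisewski-Kehe, J. and Fasy, B. T. (2018). Functional summaries of persistence diagrams. arXiv:1804.01618.

Bjerkevik, H. B. (2021). On the stability of interval decomposable persistence modules. *Discrete Comput. Geom.* 66.

Bourgain, J., Milman, V. and Wolfson, H. (1986). On type of metric spaces. *Trans. Amer. Math. Soc.* 294.

Bubenik, P. (2015). Statistical topological data analysis using persistence landscapes. *J. Mach. Learn. Res.* 16.

Bubenik, P. and Wagner, A. (2020). Embeddings of persistence diagrams into Hilbert spaces. *J. Appl. Comput. Topol.* 4.

Carlsson, G. and Zomorodian, A. (2009). The theory of multidimensional persistence. *Discrete Comput. Geom.* 42.

Carrière, M., Chazal, F., Ike, Y., Lacombe, T., Royer, M. and Umeda, Y. (2020). PersLay: a neural network layer for persistence diagrams and new graph topological signatures. *AISTATS*.

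Chazal, F., Fasy, B. T., Lecci, F., Rinaldo, A. and Wasserman, L. (2014). Stochastic convergence of persistence landscapes and silhouettes. *SoCG*.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18.

Giné, E. and Zinn, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* 19.

Kališnik, S., Lehn, C. and Limic, V. (2019). Geometric and probabilistic limit theorems in topological data analysis. arXiv:1903.00470.

Kwitt, R., Huber, S., Niethammer, M., Lin, W. and Bauer, U. (2015). Statistical topological data analysis: a kernel perspective. *NIPS*.

Lesnick, M. (2015). The theory of the interleaving distance on multidimensional persistence modules. *Found. Comput. Math.* 15.

Mitra, A. and Virk, Ž. (2021). The space of persistence diagrams on $n$ points coarsely embeds into Hilbert space. *Proc. Amer. Math. Soc.* 149.

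Mitra, A. and Virk, Ž. (2024). Geometric embeddings of spaces of persistence diagrams with explicit distortions. arXiv:2401.05298.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix: Proofs

Besides symmetrization and standard concentration inequalities, we use the following results from van der Vaart and Wellner (1996).

- *VC bound* (Theorem 2.6.7). If a class of $[0,U]$-valued functions has subgraphs of VC dimension at most $v\ge1$, then $\log N(\cdot,L_2(Q),\eta)\le Cv\log(2U/\eta)$ for $\eta\le U$.
- *Dudley's bound* (Corollary 2.2.8). For a class bounded by $U$, with $Q$ the empirical measure of $x_1,\dots,x_n$,
$$\mathbb E\sup_f\Big|\sum_i\varepsilon_if(x_i)\Big|\le C\sqrt n\int_0^U\sqrt{1+\log N(\cdot,L_2(Q),\eta)}\,d\eta.$$
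- *Uniform entropy theorem* (Theorems 2.5.2 and 2.8.3). A bounded, pointwise measurable class satisfying (1) is uniformly Donsker.
- *Tightness criterion* (Theorem 1.5.6). Processes with convergent finite-dimensional laws converge to a tight limit in $\ell^\infty(\mathbb T)$ if and only if, for each $\delta>0$, there is a finite partition of $\mathbb T$ for which the largest oscillation within a piece exceeds $\delta$ with limiting upper probability at most $\delta$.
- *Sudakov's inequality* (Appendix A.2). A centered Gaussian process $\mathbb B$ with intrinsic metric $\rho$ satisfies $\eta\sqrt{\log N(\mathbb T,\rho,\eta)}\le C\,\mathbb E\sup\mathbb B$.

The coordinates in (2) are uniformly Lipschitz on a separable space, so their classes are pointwise measurable.

### A.1 Isometry and Identification

**Proof of Theorem 1.** A kernel is bounded by the distance to the diagonal. Consider a matching of cost $\delta$. Any $k$ features with kernel values above $u\ge\delta$ must therefore be matched, and their partners have values above $u-\delta$. Thus each layer is stable, and so is the minimum (2).

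Now fix $r>0$, and join a point of $D$ to a point of $D'$ when their distance is less than $r$. Let $D_r$ and $D'_r$ be the finite sub-multisets of points of height at least $r$.

Suppose that every sub-multiset $A$ of $D_r$, and every sub-multiset $A$ of $D'_r$, has at least $|A|$ neighbors. Hall's theorem gives a matching covering $D_r$ and another covering $D'_r$. By the Mendelsohn–Dulmage theorem, their union contains a matching covering both. Hence $d_B(D,D')\le r$, and the inequality is strict if the diagrams are finite.

So let $r<d_B(D,D')$, or let $r=d_B(D,D')>0$ in the finite case. After possibly exchanging the diagrams, some $A\subset D_r$ has fewer than $|A|$ neighbors. Then $\mathbb F(D;A,r)=r$. Fewer than $|A|$ points of $D'$ have $K_{A,r}>0$, so $\mathbb F(D';A,r)=0$. ∎

**Proof of Proposition 1.** Fix $r>0$, and consider the centers $(2ri,2rj)$ with integers $i\ge0$ and $j\ge i+2$. Let $n_a(D)$ be the number of features in the open square of radius $r$ around the center $a$.

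Let $A$ be a nonempty finite multiset of centers, and let $0<u\le r$. Every point of $A$ is an anchor for $(A,u)$. The kernels $K_{a,u}$ are positive on disjoint sets and are bounded above by $K_{A,u}$. The first term in (2) is therefore at least the second, and
$$\mathbb F(D;A,u)=(u-\tau_A(D))_+.$$
Here $\tau_A(D)$ is the infimum of the radii for which the square around each $a\in A$ contains at least $m(a)$ features.

It follows that $\bar F(A,u)=\int_0^u\Pr(\tau_A<v)\,dv$. The left derivative at $u=r$ is
$$\Pr\big(n_a(D)\ge m(a)\text{ for all }a\in A\big).$$
Thus $\bar F$ determines the joint law of the counts. It therefore determines the law of the diagram $D^{(r)}$ that has $n_a(D)$ points at each center $a$.

For all but countably many $r$, under either law, almost surely no feature has a coordinate that is an odd multiple of $r$. For such $r$, features outside the squares have height at most $2r$, so $d_B(D,D^{(r)})\le2r$. Letting $r\to0$ proves the claim. ∎

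### A.2 The Central Limit Theorem

A *cell at scale $s$* is a closed square of the grid $s\mathbb Z^2$.

**Lemma 1.** *Let $\mathbb T'$ be a set of indices $(A,r)$ with $s\le r<2s$, and let $\mathcal W'$ be its class of coordinates. Suppose there are $J$ collections of cells at scale $s$, each of size at most $m\ge1$, such that each $A$ is covered by one collection. Then, for all $Q$ and $0<\eta\le2s$,*
$$\log N(\mathcal W',L_2(Q),\eta)\le\log J+Cms/\eta. \tag{7}$$
*For fixed diagrams $D_1,\dots,D_n$, the variable $Z=\sup_{t\in\mathbb T'}|\sum_i\varepsilon_i\mathbb F(D_i;t)|$ satisfies*
$$\mathbb EZ\le Cs\sqrt{n(m+\log J)},\qquad \operatorname{Var}Z\le4s^2n. \tag{8}$$

*Proof.* For (7), it suffices to treat one collection. Fix an integer $\ell\ge1$, and divide every cell into $\ell^2$ closed subcells. The *pattern* of an offset $M$ records whether each subcell is contained in $M$, disjoint from $M$, or neither.

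*Counting patterns.* Since $r/2<s$, the offset meets only the cells of the collection and their neighbors, at most $9m$ cells in all. Fix one of them.

The offset is a union of squares of side $r\ge s$. Each such square that meets the cell does so in a rectangle containing a corner of the cell. Within the cell, $M$ is therefore a union $M_1\cup\dots\cup M_4$, where $M_i$ is a union of rectangles containing the $i$th corner.

The subcells contained in $M_i$ form a staircase, and so do the subcells that meet $M_i$. There are at most $\binom{2\ell}{\ell}\le4^\ell$ staircases of each kind. If a subcell meets $M_i$, its diagonal neighbor toward the $i$th corner is contained in $M_i$. So at most $2\ell$ subcells meet $M_i$ without being contained in it.

The eight staircases thus determine the pattern in the cell, apart from at most $8\ell$ subcells with two possibilities each. Altogether there are at most $e^{Cm\ell}$ patterns.

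*Approximating kernels.* If $M$ and $M'$ have the same pattern, they are within Hausdorff distance $s/\ell$, and so are their complements. Hence $|u_M-u_{M'}|\le2s/\ell$ everywhere.

Anchors are more than $s$ apart, so each cell contains at most one. Group the indices by their pattern, by the value of $r$ to precision $s/\ell$, and by the subcells containing the anchors, breaking ties by a fixed rule. There are at most
$$e^{Cm\ell}\,\ell\,(\ell^2+1)^m\le e^{C'm\ell}$$
groups. Within a group, corresponding kernels in (2) differ by at most $3s/\ell$. Replace them by the kernels of one representative, keeping the layer numbers. This changes each coordinate by at most $3s/\ell$, uniformly in $D$.

*Varying layers.* For fixed kernels $K_0,\dots,K_q$, with $q\le m$, and for $u\ge0$,
$$\min_i\lambda_{k_i}(D;K_i)>u\iff \#\{j:K_i(p_j)>u\}\ge k_i\ \text{ for every }i.$$
As the layer numbers vary, these subgraphs are preimages of orthants in $q+1$ coordinates under one fixed map. Their VC dimension is at most $m+1$. The VC bound covers each group, after replacement, by $e^{Cm\ell}$ balls of radius $s/\ell$. Taking $\ell=\lceil4s/\eta\rceil$ proves (7).

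The coordinates lie in $[0,2s]$. Dudley's bound now gives the first part of (8), and the Efron–Stein inequality gives the second. ∎

We combine scales using the elementary inequality, for nonnegative $Z_j$,
$$\mathbb E\sup_jZ_j^2\le2\sup_j(\mathbb EZ_j)^2+2\sum_j\operatorname{Var}Z_j. \tag{9}$$

We also need two consequences of the anchors. If $\mathbb F(D;A,r)>0$, then
$$\text{every point of }A\text{ is within }2r\text{ of a feature of }D,\qquad R(D)>R(A)/3. \tag{10}$$
Indeed, each point of $A$ is within $r$ of an anchor, and each anchor is at distance less than $r$ from a feature. Applying this to the point with the largest death time gives $R(D)>R(A)-2r$. Every anchor has death time at least $2r$, so also $R(D)>r$. These two inequalities give $3R(D)>R(A)$.

**Proof of Theorem 2.**

*Moment bounds.* For $l\in\mathbb Z$ and $j\ge1$, let $Z_{l,j}$ be the supremum of $|\sum_i\varepsilon_i\mathbb F(D_i;A,r)|$ over the indices with
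$$2^{l-1}<R(A)\le2^l,\qquad 2^{l-j}\le r<2^{l-j+1}.$$
These sets of indices cover $\mathbb T$, because $r\le R(A)/2$.

By (10), only the $n_l$ diagrams with $R(D_i)>2^l/6$ contribute to $Z_{l,j}$. Lemma 1 applies with $s=2^{l-j}$, $m=4^j$ and $J=1$. It gives
$$\mathbb EZ_{l,j}\le C2^l\sqrt{n_l},\qquad\operatorname{Var}Z_{l,j}\le4^{l-j+1}n_l.$$
By (9),
$$\mathbb E\Big\|\sum_i\varepsilon_i\mathbb F(D_i)\Big\|^2\le\sum_l\mathbb E\sup_jZ_{l,j}^2\le C\sum_l4^ln_l\le C\sum_iR(D_i)^2.$$
This is (3), and (4) follows by symmetrization.

*Convergence to a Gaussian process.* The finite-dimensional laws converge by the multivariate central limit theorem. To check the tightness criterion, fix $\delta\in(0,1)$.

Choose $U>0$ with $\mathbb E[R(D)^2;R(D)>U]\le\delta^2$. Then choose $0<w\le U$ with $Uw\le\delta^2$. Let $\mathcal E$ be the set of diagrams with $R(D)\le U$ and at most $\nu$ features of height above $w$. For $\nu$ large enough,
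$$\mathbb E[R(D)^2;D\notin\mathcal E]\le2\delta^2.$$
Let $s_0\le\min(w,\delta)$ be a power of two, to be chosen below. Split $\mathbb F$ into
$$\mathbb F^{(1)}=\mathbb F\,1_{\{D\notin\mathcal E\}},\qquad \mathbb F^{(2)}=\mathbb F\,1_{\{D\in\mathcal E,\ r<s_0\}},\qquad \mathbb F^{(3)}=\mathbb F\,1_{\{D\in\mathcal E,\ r\ge s_0\}},$$
with corresponding empirical processes $\mathbb G_n^{(1)},\mathbb G_n^{(2)},\mathbb G_n^{(3)}$.

For the first part, replace each diagram in $\mathcal E$ by $\emptyset$ and apply (4). This gives $\mathbb E\|\mathbb G_n^{(1)}\|\le C\delta$.

For the second part, fix a power of two $s<s_0$. Consider an index with $s\le r<2s$ whose coordinate is nonzero somewhere on $\mathcal E$. By (10), $A\subset[0,3U]^2$. Moreover, each point of $A$ either has height at most $5w$, or lies within $4s$ of one of at most $\nu$ points of $[0,U]^2$. Lemma 1 therefore applies with
$$m\le C(Uw/s^2+\nu),\qquad J\le(CU/s)^{2\nu}.$$
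Conditionally on the sample, the symmetrized supremum $Z_s$ at this scale satisfies
$$\mathbb EZ_s\le C\sqrt n\,\big(Uw+s^2\nu\log(CU/s)\big)^{1/2}.$$
For $s_0$ small enough, this is at most $C\delta\sqrt n$ for all $s<s_0$. The variances sum to at most $Cs_0^2n$. By (9) and symmetrization, $\mathbb E\|\mathbb G_n^{(2)}\|\le C\delta$.

The nonzero coordinates of the third part have $A\subset[0,3U]^2$ and belong to finitely many scales. By (7), they satisfy (1), so $\mathbb F^{(3)}$ is Donsker.

Take a partition for $\mathbb G_n^{(3)}$ as in the tightness criterion. By Markov's inequality, the largest oscillation of $\mathbb G_n$ on this partition exceeds $3\sqrt\delta$ with limiting upper probability at most $C\sqrt\delta$. Since $\delta$ was arbitrary, $\mathbb F$ is $P$-Donsker. ∎

**Proof of Corollary 1.** For a Donsker class with a square-integrable envelope, the bootstrap empirical process converges conditionally to the same Gaussian limit (Giné and Zinn, 1990). Here $R/2$ is such an envelope.

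Since $\mathbb F$ is injective and $P$ is not a point mass, $\mathbb B_P$ is not identically zero. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function (Tsirelson, 1975). The first assertion follows.

For the second, changing one diagram changes $\|\hat F-\bar F\|$ by at most $U/(2n)$. Apply (4) and McDiarmid's inequality. ∎

**Proof of Corollary 2.** Let $\hat R^2$ be the mean of $R(D)^2$ in the pooled sample. Each permuted group is a sample without replacement from the pool. Hoeffding's comparison theorem says that sampling with replacement can only increase the expectation of a convex function of the sample sum. By (4), the permuted statistic therefore has conditional mean at most $C\hat R(n^{-1/2}+m^{-1/2})$.

The observed statistic converges in probability to $\|\bar F_1-\bar F_2\|$, which is positive by Proposition 1. Markov's inequality completes the proof. ∎

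### A.3 Lower Bounds

Write $+$ for the union of diagrams or the direct sum of modules. In both cases,
$$\mathsf d(X+Y,X'+Y')\le\max\{\mathsf d(X,X'),\mathsf d(Y,Y')\}.$$

A *ladder with $L$ rungs at scale $s$* consists of two path-connected sets $S_0,S_1$ of diagrams or modules, and $s$-Lipschitz paths $\sigma_1,\dots,\sigma_L$, defined on $[0,1]$, from $S_0$ to $S_1$. We require the following separation property. For any $\tau_1,\dots,\tau_L\in[0,2/3]$, put
$$S_0'=S_0\cup\bigcup_l\sigma_l([0,\tau_l]),\qquad S_1'=S_1\cup\bigcup_l\sigma_l([\tau_l+\tfrac13,1]).$$
Then two finite sums of elements of $S_0'\cup S_1'$ must be at distance at least $s/3$ whenever they have different numbers of summands from $S_0'$.

**Lemma 2.** *For every $\kappa\in(0,1]$ there is $\gamma>0$ with the following property. Suppose that a stable summary is defined on the finite sums from a ladder with $L$ rungs at scale $s$. Suppose also that $\|\mathbb F(X)-\mathbb F(X')\|>\kappa s$ whenever $\mathsf d(X,X')\ge s/3$. Then some finitely supported law $Q$ satisfies*

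*(i) $\mathbb E_Q\|\hat F-\bar F\|\ge\gamma s$ for all $n\le L$;*

*(ii) $\log\big(2N(\mathbb T,\rho_Q,\gamma s)\big)\ge\gamma^2L$.*

The averaging step below is modeled on direct-sum arguments in communication complexity (Bar-Yossef et al., 2004).

*Proof.* Rescale so that $s=1$, and fix an integer $k\ge10/\kappa$.

*A periodic family.* Let $[z]$ denote $z$ clipped to $[0,1]$. For $u=0,\dots,k^2$, define
$$Y_l(u)=\sum_{j=0}^{k-1}\sigma_l([u/k-j])+\big(k\text{ copies of }\sigma_l(1-u/k^2)\big).$$
Thus $k$ summands cross the rung one at a time, while $k$ others return together. Since $Y_l(0)=Y_l(k^2)$, we regard $u$ as an element of $G=\mathbb Z/k^2\mathbb Z$. Consecutive values are within distance $1/k$. Also,
$$\mathsf d\big(Y_l(u+k)+\sigma_l(0),\ Y_l(u)+\sigma_l(1)\big)\le1/k. \tag{11}$$
For $u\le k^2-k$, the two sums differ only in the returning summands, which move by at most $1/k$. For $u=k^2-k+v$ with $0<v<k$, each sum has one summand at parameter $v/k$, together with $k$ summands in $[0,1/k]$ and $k$ in $[1-1/k,1]$. This proves (11).

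For each $l$ and each $c\in\{0,1\}$, choose a finite chain in $S_c$ from $\sigma_1(c)$ to $\sigma_l(c)$ with steps at most $1/k$. Let $B$ be the sum of the elements of all these chains. Shifting along a chain gives
$$\mathsf d(B+\sigma_1(c),B+\sigma_l(c))\le1/k.$$
For $x\in G^L$, put
$$X^c(x)=B+\sigma_1(c)+\sum_lY_l(x_l).$$
Writing $e_l$ for the coordinate vectors, we have
$$\mathsf d(X^c(x+\xi),X^c(x))\le1/k\quad\text{for }\xi\in\{0,1\}^L, \tag{12}$$
$$\mathsf d(X^0(x+ke_l),X^1(x))\le3/k, \tag{13}$$
$$1/3\le\mathsf d(X^0(x),X^1(x))\le1. \tag{14}$$
Inequality (13) follows from (11) and two shifts along chains. For the lower bound in (14), note that $Y_l(x_l)$ uses at most two parameters in $(0,1)$. It therefore avoids an open interval of length $1/3$, and the separation property applies.

*Correlation with random signs.* By (14), for each $x$ we can choose an index $t_x$ and a sign so that
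$$g_x(y)=\pm\big(\mathbb F(X^1(y);t_x)-\mathbb F(X^0(y);t_x)\big)$$
satisfies $g_x(x)\ge\kappa$. By (12), $g_x(x+\xi)\ge\kappa-2/k$ for all $\xi\in\{0,1\}^L$. By (13) and telescoping around $G$, for every $y$ and $l$,
$$\frac1k\sum_{j=0}^{k-1}g_x(y+jke_l)\le\frac3k.$$

Now let $x\in G^L$ and $\xi\in\{0,1\}^L$ be independent and uniform. For $u\in G$, set
$$h_l(u)=\mathbb E\,g_x\big(x+\xi+(u-\xi_l)e_l\big).$$
Then $h_l(0)\ge\kappa-2/k$, while $\min_uh_l(u)\le3/k$. These bounds differ by at least $\kappa/2$. Going around the cycle $G$, we find $u_l$ with
$$h_l(u_l+1)-h_l(u_l)\ge2\beta,\qquad\text{where }\beta=\kappa/(4k^2).$$
Put $z=x+\xi$ and $\varepsilon_l=2\xi_l-1$. Conditioning on $\xi_l$ gives
$$\mathbb E\big[\varepsilon_l\,g_x(z+u_le_l)\big]=\tfrac12\big(h_l(u_l+1)-h_l(u_l)\big)\ge\beta.$$
Sum over $l$, noting that all terms use the same index $t_x$ and the same sign. Since $z$ is independent of $\xi$, we can fix a value of $z$ for which
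$$\mathbb E\Big\|\frac1L\sum_l\varepsilon_lv_l\Big\|\ge\beta, \tag{15}$$
where $X_l^c=X^c(z+u_le_l)$ and $v_l=\mathbb F(X_l^1)-\mathbb F(X_l^0)$. By (14), $\|v_l\|\le1$. Let $Q$ be the law of $X_l^c$ for uniform $(l,c)$.

*Part (i).* Take a sample of size $L$, with labels $(l_i,c_i)$. Flipping all the $c_i$ preserves its law, so
$$2\,\mathbb E\|\hat F-\bar F\|\ge\mathbb E\Big\|\frac1L\sum_i\varepsilon_iv_{l_i}\Big\|.$$
By Jensen's inequality, keeping only the first occurrence of each label $l$ does not increase the right side. Each label occurs with the same probability, which is at least $1/2$. A second application of Jensen's inequality and (15) bound the right side below by $\beta/2$. Finally, $\mathbb E\|\hat F-\bar F\|$ is nonincreasing in $n$, so it is at least $\beta/4$ for all $n\le L$.

*Part (ii).* Cover $\mathbb T$ by $J$ balls of $\rho_Q$-radius $\beta/8$. For $t,t'$ in one ball,
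$$\frac1L\sum_l|v_l(t)-v_l(t')|\le2\rho_Q(t,t')\le\beta/2.$$
Choose one index from each ball. The maximal inequality for finitely many Rademacher sums, together with (15), gives $\beta\le\beta/2+\sqrt{2\log(2J)/L}$. Both parts therefore hold with $\gamma=\beta/8$. ∎

*Planar ladders.* Identify points of $H$ with one-point diagrams. Let $S_0,S_1$ be path-connected sets at distance at least $s$. Join them by segments of length $s$ that are pairwise at distance at least $s$, and suppose all heights are at least $s$.

This is a ladder at scale $s$. Indeed, the point at parameter $z$ on a rung is at distance at least $sz$ from $S_0$ and at least $s(1-z)$ from $S_1$. Hence $S_0'$ and $S_1'$ are at least $s/3$ apart. A matching of smaller cost must preserve the number of points in each.

**Proof of Theorem 3.**

*Necessity.* Suppose that $\omega(r)>3\kappa r$ for some $\kappa>0$ along a sequence $r\to0$. Put $s=3r$ and $I=\lfloor1/(8s)\rfloor$. Consider the interlocking combs
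$$S_0=([0,2I]\times\{0\})\cup\bigcup_{i=0}^{I-1}\{2i\}\times[0,I],$$
$$S_1=([0,2I]\times\{I+1\})\cup\bigcup_{i=0}^{I-1}\{2i+1\}\times[1,I+1].$$
Join them by the rungs $[2i,2i+1]\times\{j\}$, for $0\le i<I$ and $1\le j\le I$. Scale by $s$ and translate by $(0,3/4)$. For small $s$, this gives a planar ladder with $I^2$ rungs inside $[0,\frac14]\times[\frac34,1]$.

Lemma 2(ii) now gives
$$\limsup_{\eta\to0}\eta^2\log\sup_QN(\mathbb T,\rho_Q,\eta)>0. \tag{16}$$
Since $\rho_Q$ is at most the $L_2(Q)$ distance, (6) follows. The integrand in (1) is monotone, so (1) would force the limit in (6) to be zero.

Suppose that (5) held. Let $a$ be its first supremum, and let $\mu(\delta)$ be its second. By Sudakov's inequality, $\mathbb T$ is covered by $\exp(Ca^2/\delta^2)$ sets of $\rho_Q$-diameter at most $\delta$. By the same inequality, each of these is covered by $\exp(C\mu(\delta)^2/\eta^2)$ balls of radius $\eta$. The left side of (16) is then at most $C\mu(\delta)^2$ for every $\delta$, a contradiction.

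*Sufficiency.* Suppose that $\omega(r)/r\to0$, and let $\theta(r)=\sup_{0<u\le r}\omega(u)/u\le1$. Multiply each coordinate in (2) by $\theta(r)$. The resulting summary is stable, and it has lower modulus $\omega$ by the attainment statement in Theorem 1.

Fix $s_0>0$. By (7) and (10), the coordinates with $r\ge s_0$ satisfy (1) on $\mathcal D_1$, so they are uniformly Donsker. On the remaining coordinates, both $\mathbb G_n$ and $\mathbb B_P$ have expected supremum at most $C\theta(s_0)$, by (4). Letting $s_0\to0$ proves uniform convergence in the bounded Lipschitz metric. The first part of (5) also follows from (4).

For the second part of (5), fix $\zeta>0$ and take $s_0$ small. For each $P$, we can then partition $\mathbb T$ into at most $J$ pieces, with $J$ independent of $P$, so that the expected largest oscillation of $\mathbb B_P$ within a piece is at most $\zeta$. The indices with $r<s_0$ form one piece.

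For each pair of pieces containing indices within $\rho_P$-distance $\delta$, fix one such pair of indices. Comparing with these at most $J^2$ Gaussian increments bounds the second supremum in (5) by $2\zeta+C\delta\sqrt{\log 2J}$. Let $\delta\to0$ and then $\zeta\to0$. ∎

**Proof of Theorem 4.** We construct ladders with arbitrarily many rungs at one fixed scale.

*Diagrams.* In case (b), let $S_0$ and $S_1$ consist of the points of $H$ of heights $1$ and $2$. The rungs $\sigma_l(z)=(3l-z,\,3l+2+z)$, for $1\le l\le L$, give a planar ladder at scale $1$.

*Modules.* In case (a), we use configurations of four subspaces, as in the examples of Carlsson and Zomorodian (2009). Choose $L$ distinct monic irreducible polynomials of a common degree. This is possible over any field. Let their companion matrices $T_1,\dots,T_L$ act on a vector space $W$. In $V=W\oplus W$, set
$$V_1^l=W\oplus0,\quad V_2^l=0\oplus W,\quad V_3^l=\operatorname{graph}(\mathrm{id}),\quad V_4^l=\operatorname{graph}(T_l).$$
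Let $q_i=(3i,18-3i)$ for $1\le i\le6$. For $z,\tau\in[0,1]$, define a module $M=M(z,\tau,l)$ that vanishes outside $[0,20)^2$, as follows.

Inside that square, $M_p=V$ if $p$ dominates one of
$$q_1+\tau\mathbf 1,\ \dots,\ q_4+\tau\mathbf 1,\quad q_5+z\mathbf 1,\quad q_6+(1-z)\mathbf 1.$$
Otherwise, $M_p$ is the sum of the $V_i^l$ with $i\le4$ and $q_i\le p$. The structure maps within the square are inclusions.

These modules are finitely presented. They depend 1-Lipschitzly on $(z,\tau)$ in $d_I$, and they do not depend on $l$ when $\tau=0$. Hence the families $S_0=\{z=0\}$ and $S_1=\{z=1\}$ are path-connected. Take the rungs $\sigma_l(z)=M(z,1,l)$.

To check separation, let $\eta<1/3$. Consider a natural map $M_p\to M'_{p+\eta\mathbf 1}$ between a module in $S_0'$ and a module in $S_1'$, in either direction. Its value $\phi:V\to V$ at $p_*=(19,19)$ satisfies $\phi(M_p)\subset M'_{p+\eta\mathbf 1}$ for all $p\le p_*$. There are two cases.

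- The parameters satisfy $|z-z'|\ge1/3$. At $p=q_5+z\mathbf 1$ or at $p=q_6+(1-z)\mathbf 1$, we then have $M_p=V$ and $M'_{p+\eta\mathbf 1}=0$. Thus $\phi=0$.
- The modules lie on different rungs $l\ne l'$. Taking $p=q_i$ gives $\phi(V_i^l)\subset V_i^{l'}$ for $i\le4$. The first three inclusions force $\phi=\psi\oplus\psi$, and the fourth gives $\psi T_l=T_{l'}\psi$. The characteristic polynomials are coprime, so $\psi=0$.

An $\eta$-interleaving of two finite sums gives mutually inverse linear maps at $p_*$. We have shown that these maps are block diagonal with respect to $S_0'$ and $S_1'$. The sums therefore have equally many summands from $S_0'$. Scaling the plane by $1/20$ gives a ladder in $\mathcal X$ at scale $s=1/20$.

*Conclusion.* In both cases $s/3\ge1/60$, so Lemma 2 applies with $\kappa$ and $\gamma$ independent of $L$. Part (i), with $L=n$, gives the first assertion.

For the second, let $Q_j$ be the law given by Lemma 2 for $L=4^j$, and put $P=\sum_{j\ge1}2^{-j}Q_j$. Then $\rho_P\ge2^{-j/2}\rho_{Q_j}$. With $\eta_j=2^{-j/2}\gamma s$, part (ii) gives
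$$\eta_j^2\log\big(2N(\mathbb T,\rho_P,\eta_j)\big)\ge2^j\gamma^4s^2\to\infty.$$
By Sudakov's inequality, the centered Gaussian process with the covariance of $\mathbb F$ under $P$ has arbitrarily large expected maxima on finite subsets of $\mathbb T$. Its variances are bounded, because $\mathcal X$ has finite diameter and $\mathbb F$ is stable. By Gaussian concentration, these maxima tend to infinity in probability along a sequence of finite subsets. The multivariate central limit theorem on each subset now gives $\|\mathbb G_n\|\to\infty$ in probability. ∎
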